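# Convergence of the Vectorial Kernel Orthogonal Greedy Algorithm beyond the Rate $m^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract** Wirtz and Haasdonk proved that their vectorial kernel orthogonal greedy algorithm (VKOGA) approximates kernel expansions with summable coefficients at the rate $m^{-1/2}$ in the native space norm. We improve this rate to $m^{-1/2-\kappa}$, with an explicit $\kappa>0$, for Matérn kernels of any smoothness $\nu$ on bounded Lipschitz domains in any dimension $d$. Neither the selection rule nor the class of targets is changed. If $\nu<1$, or if $d=1$ and $\nu\notin\mathbb N$, we obtain $\kappa=\nu/(2d)$, which is best possible for this algorithm. The main tool is a local Bessel inequality for the gains of an arbitrary sequence of nodes.

**Keywords** greedy approximation, f/P-greedy, orthogonal least squares, Matérn kernels, vector approximation, convergence rates

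Greedy algorithms build sparse approximations from a dictionary one element at a time. A natural rule is to add the element that reduces the error of the orthogonal projection the most. It is known as orthogonal least squares in regression [2] and as f/P-greedy in kernel interpolation [9]. Wirtz and Haasdonk [18] extended it to functions with $q$ components that share their nodes, and named the result VKOGA. Building on [3, 7], they considered the class $\mathcal H^q_M$ of functions whose components are kernel expansions with coefficients of $\ell_1$-norm at most $M$. Their main result [18, Theorem 3] is

$$\|f-f^m\|_{\mathcal H^q}\le qM\,(q+m)^{-1/2},\qquad f\in\mathcal H_M^q. \tag{1}$$

Faster rates have since been obtained for other selection rules. We refer to [16] for stabilized algorithms, to [12, 17] for the $\beta$-greedy scale, and to [8, 14] for entropy bounds on the orthogonal greedy algorithm, whose kernel version is f-greedy. These arguments exploit the decay of the power function at the selected nodes. The f/P rule divides by the power function, so they yield nothing for it. Accordingly, the extensions of (1) to general signed measures in [11] and [6, Theorem 9] retain the exponent $1/2$.

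The closest result to ours is due to Karvonen and Santin [6, Theorem 23]. For Sobolev kernels they prove the rate $m^{-1/2-\nu/d}$ for scalar f/P-greedy, provided the target is the kernel mean of a *positive doubling* measure whose support satisfies a cone condition. Their proof shows that a small error forces the power function to be small on average. This mechanism is lost when coefficients of opposite signs cancel. To our knowledge, no exponent above $1/2$ was known for the VKOGA on $\mathcal H^q_M$ with Matérn kernels.

In this work we prove such exponents by counting the steps whose gain has a given size. We show that a small ball can receive many of these steps only if it carries much of the coefficient mass. The estimates hold for arbitrarily clustered nodes. They use Caccioppoli inequalities, which have been applied to kernel interpolation in [1, 5], with tail terms as in the theory of nonlocal equations [4]. At the boundary we adapt the translation argument of Savaré [13].

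Section 1 provides the setting and the local estimates. Section 2 analyzes the algorithm and proves the main result, Theorem 1. Section 3 discusses sharpness and compares with related algorithms, and Section 4 concludes.

## 1 Preliminaries

### 1.1 Kernels and target functions

Let $\Omega\subset\mathbb R^d$ be the closure of a bounded Lipschitz domain. We write $B(z,\rho)$ for closed balls, $B_R:=B(0,R)$ and $\langle \xi\rangle:=(1+|\xi|^2)^{1/2}$. The norm of $H^t=H^t(\mathbb R^d)$ is $\|\cdot\|_t$, and $\hat u$ is the unitary Fourier transform.

**Definition 1 (Matérn-type kernels)** Let $\nu>0$ and $\tau:=\nu+d/2$. A kernel is of *Matérn type* with smoothness $\nu$ if

$$K(x,y)=(2\pi)^{-d}\int e^{i(x-y)\cdot\xi}\,a(\xi)^{-1}\,d\xi,\qquad K(x,x)=1,$$

where $a$ is smooth and even, and for all multi-indices $\beta$

$$a(\xi)\ge c\langle\xi\rangle^{2\tau},\qquad |\partial^\beta a(\xi)|\le C_\beta\langle\xi\rangle^{2\tau-|\beta|}. \tag{2}$$

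The Matérn kernel with length scale $\ell$ corresponds to $a(\xi)=c(\ell^{-2}+|\xi|^2)^\tau$. From now on $K$ is of Matérn type. It is the reproducing kernel of $H^\tau$ for the scalar product $\langle u,v\rangle:=\int a\,\hat u\,\overline{\hat v}$, whose norm we denote by $\|\cdot\|$.

We identify the native space $\mathcal H$ on $\Omega$ with the closed span of $\{K(x,\cdot):x\in\Omega\}$ in $H^\tau$. Its elements are thus defined on $\mathbb R^d$, and they are orthogonal to all functions that vanish on $\Omega$.

For $\mathbb R^q$-valued functions, squared norms and bilinear forms are summed over the components, so $\|\cdot\|$ is also the norm of $\mathcal H^q$. A vectorial function is paired with a scalar one componentwise, and $|\cdot|$ is the Euclidean norm. By the Cauchy–Schwarz inequality, bilinear estimates extend from scalar to vectorial functions with the same constants. Constants $C,c>0$ may depend on $K$, $\Omega$, fixed cutoff functions and the parameters $\sigma,\gamma,\eta$ below. They never depend on $q$, the target, the nodes or the ball under consideration.

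**Definition 2 (Target functions)** A *target of mass at most* $V$ is a function $f=\int_\Omega K(x,\cdot)\,d\mu(x)\in\mathcal H^q$, where $\mu$ is an $\mathbb R^q$-valued Borel measure with total variation $|\mu|(\Omega)\le V$. Thus

$$\langle f,u\rangle=\int_\Omega u\cdot d\mu,\qquad u\in (H^\tau)^q. \tag{3}$$

Every $f\in\mathcal H^q_M$ is a target of mass at most $qM$, with a discrete measure $\mu$.

### 1.2 Projection and power function

For a finite set $X$ let $\mathcal P_X$ be the componentwise orthogonal projection onto the span of $\{K(x,\cdot):x\in X\}$. The remainder $u-\mathcal P_Xu$ vanishes on $X$. The power function is

$$P_X(x):=\sup\{|u(x)| : u\in H^\tau,\ \|u\|\le1,\ u|_X=0\}\le 1,\qquad x\in\mathbb R^d. \tag{4}$$

**Definition 3 (Admissible exponents)** A number $\sigma\in(0,\nu]$ is *admissible* if $\sigma<\nu$ whenever $\nu\in\mathbb N$, and $\sigma\le1$ whenever $d\ge2$. We fix such a number and set

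$$L:=\lceil\sigma\rceil,\qquad \alpha:=\min(\sigma,1),\qquad D:=d+2\nu-2\sigma\ \ge 1.$$

By the Sobolev embedding, every $u\in H^\tau$ is Hölder continuous with exponent $\alpha$, and its derivatives of order $L-1$ are Hölder continuous with exponent $\sigma-L+1$. Both constants are at most $C\|u\|$.

**Lemma 1 (Power function near nodes)** *If $B(z,\rho)$ contains $L$ points of $X$, then $P_X(x)\le C(\rho+|x-z|)^\sigma$ for all $x\in\mathbb R^d$.*

*Proof.* Let $u$ be as in (4). For $L=1$ the claim is the Hölder continuity of $u$. If $L>1$, then $d=1$, and by Rolle's theorem each of $u,\dots,u^{(L-1)}$ has a zero in $B(z,\rho)$. Hence $|u^{(L-1)}(x)|\le C(\rho+|x-z|)^{\sigma-L+1}$, and we integrate $L-1$ times. □

### 1.3 Local energy estimates

For $z\in\mathbb R^d$ and $0<\rho\le1$ we rescale by

$$(Su)(y)=(S_{z,\rho}u)(y):=\rho^{-\nu}u(z+\rho y),\qquad a_\rho(\xi):=\rho^{2\tau}a(\xi/\rho).$$

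We use the two scalar products

$$(u,v)_\rho:=\int a_\rho\,\hat u\,\overline{\hat v},\qquad [u,v]:=(u,v)_\rho+\int uv .$$

Then $(Su,Sv)_\rho=\langle u,v\rangle$. By (2) and $2\tau>1$, we have $[u,u]\asymp\|u\|_\tau^2$ and $|\nabla a_\rho|\le C\langle\xi\rangle^{2\tau-1}$, uniformly in $\rho$. In particular, the reproducing kernel $\tilde K$ of $[\cdot,\cdot]$ satisfies $\tilde K(y,y)\le C$.

Let $\Lambda_\rho$ be the convolution kernel of the Fourier multiplier $a_\rho$. Away from the origin it is a smooth function with

$$|\Lambda_\rho(y)|\le C|y|^{-d-2\tau}. \tag{5}$$

For $\rho=1$ this is the standard kernel bound for symbols of order $2\tau$ [15, Chapter VI, §4], and the bound is invariant under our scaling. To control the resulting tails we put

$$|u|_*^2:=\int|u(y)|^2\langle y\rangle^{-d-3\tau}dy,\qquad\text{so that}\qquad \int|u(y)|\langle y\rangle^{-d-2\tau}dy\le C|u|_*. \tag{6}$$

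For real $\phi\in C_c^\infty$ define the commutator form $\mathcal C_\phi(u,v):=(\phi u,v)_\rho-(u,\phi v)_\rho$. It equals

$$(2\pi)^{-d/2}\iint\big(a_\rho(\xi)-a_\rho(\xi')\big)\,\hat\phi(\xi-\xi')\,\hat u(\xi')\,\overline{\hat v(\xi)}\,d\xi'd\xi .$$

The gradient bound implies $|a_\rho(\xi)-a_\rho(\xi')|\le C|\xi-\xi'|\big(\langle\xi-\xi'\rangle\langle\xi\rangle\langle\xi'\rangle\big)^{\tau-1/2}$. Young's inequality therefore gives

$$|\mathcal C_\phi(u,v)|\le C\|u\|_{\tau-1/2}\|v\|_{\tau-1/2}\int|\xi|\langle\xi\rangle^{\tau-1/2}|\hat\phi(\xi)|\,d\xi . \tag{7}$$

We need a localized version of this estimate.

**Lemma 2 (Commutator estimate)** *Fix an integer $n>\tau+d+1$. Let $0<t\le1$, let $\phi\in C_c^\infty$ be supported in $B_7$, and let $\psi\in C_c^\infty$ equal $1$ within distance $t$ of $\operatorname{supp}\nabla\phi$. Then for $u,v\in H^\tau$*

$$|\mathcal C_\phi(u,v)|\le Ct^{-d-2\tau}\|\phi\|_{C^n}\big(\|\psi u\|_{\tau-1/2}\|\psi v\|_{\tau-1/2}+|u|_*|v|_*\big).$$

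*Proof.* By density let $u,v\in C_c^\infty$. Then $\mathcal C_\phi(u,v)$ is the distribution $\Lambda_\rho(x-y)$ applied to $(\phi(y)-\phi(x))u(y)v(x)$. With a smooth cutoff, split $\Lambda_\rho=\Lambda'+\Lambda''$, where $\Lambda'$ is supported in $B_{t/2}$ and $\Lambda''$ vanishes on $B_{t/4}$. By (5),

$$|\Lambda''(y)|\le Ct^{-d-2\tau}\langle y\rangle^{-d-2\tau}.$$

Only pairs with $x\in B_7$ or $y\in B_7$ contribute. Hence by (6) the contribution of $\Lambda''$ is at most $Ct^{-d-2\tau}\|\phi\|_{L_\infty}|u|_*|v|_*$.

If $|x-y|<t$ and $\phi(x)\ne\phi(y)$, then $\psi(x)=\psi(y)=1$. In the contribution of $\Lambda'$ we may therefore replace $u,v$ by $\psi u,\psi v$. Since $\int|y||\Lambda''(y)|\,dy\le Ct^{-d-2\tau}$, the gradient of the symbol of $\Lambda'$ is at most $Ct^{-d-2\tau}\langle\xi\rangle^{2\tau-1}$. The proof of (7), applied to this symbol, finishes the estimate. □

**Lemma 3 (Caccioppoli inequality)** *Let $O\subset B_7$ be open and $\psi\in C_c^\infty(O)$. Suppose that $u\in(H^\tau)^q$ and $E\ge 0$ satisfy $(u,\phi^2u)_\rho\le E^2$ for all $\phi\in C_c^\infty(O)$ with $0\le\phi\le1$. Then $\|\psi u\|_\tau\le C(E+|u|_*)$.*

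*Proof.* We may assume $E+|u|_*=1$. Choose $\phi_j\in C_c^\infty(O)$ with $0\le\phi_j\le1$ and $\|\phi_j\|_{C^n}\le C^{j+1}$, such that $\phi_0=1$ on $\operatorname{supp}\psi$ and $\phi_{j+1}=1$ within distance $c2^{-j}$ of $\operatorname{supp}\phi_j$. Put $e_j:=\|\phi_ju\|_\tau$ and $\vartheta:=1/(2\tau)$.

Since $\|\phi_ju\|_0\le C$, interpolation gives $\|\phi_{j+1}u\|_{\tau-1/2}\le Ce_{j+1}^{1-\vartheta}$. We apply Lemma 2, with $\phi_{j+1}$ in the role of $\psi$, to the identity

$$(\phi_ju,\phi_ju)_\rho=(u,\phi_j^2u)_\rho+\mathcal C_{\phi_j}(u,\phi_ju)$$

and obtain $e_j^2\le C^{j+1}(1+e_{j+1}^{1-\vartheta}e_j)$. Hence $\ell_j:=\log\max(1,e_j)$ satisfies

$$\ell_j\le C(j+1)+(1-\vartheta)\ell_{j+1}.$$

For fixed $u$ we have $\ell_j=O(j)$, because $e_j\le C^{j+1}\|u\|_\tau$. Iteration yields $\ell_0\le C\sum_{j\ge0}(j+1)(1-\vartheta)^j\le C$. □

For the rest of the paper we fix two smooth cutoffs. The first, $\chi$, equals $1$ on $B_3$ and is supported in $B_4$. The second, $\chi_1$, equals $1$ on $B_6$ and is supported in the interior of $B_7$. We set

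$$|v|_{\rm loc}:=\|\chi_1v\|_\tau+|v|_*,$$

and note that $\|\chi v\|_\tau\le C|v|_{\rm loc}$.

**Lemma 4 (Localized orthogonality)** *Let $w\in H^\tau$ satisfy $[w,\phi w]=0$ for all $\phi\in C_c^\infty(\mathbb R^d\setminus B_1)$. If $v\in(H^\tau)^q$ and $(v,\chi w)_\rho=0$, then*

$$|[\chi v,w]|\le C|v|_{\rm loc}\,|w|_* .$$

*Proof.* Let $O=\{1<|y|<6\}$, and let $\psi\in C_c^\infty(O)$ equal $1$ for $2\le|y|\le5$. For $\phi\in C_c^\infty(O)$ we have $(w,\phi^2w)_\rho=-\int\phi^2w^2\le0$. Lemma 3 gives $\|\psi w\|_\tau\le C|w|_*$. By assumption $[\chi v,w]=\mathcal C_\chi(v,w)+\int\chi vw$, so the claim follows from Lemma 2 with $t=1$. □

## 2 The VKOGA for Matérn-type kernels

For $X\subset\Omega$ and $x\in\Omega\setminus X$, the gain function of [18] is

$$G_{X,f}(x)=|f(x)-\mathcal P_Xf(x)|^2/P_X(x)^2 .$$

Its supremum need not be attained [16], so we allow a tolerance $\gamma\in(0,1]$. Every run of [18, Algorithm 3] is a run of the following algorithm with $\gamma=1$.

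**Algorithm 1 (VKOGA)** Set $X_0:=\emptyset$ and $f^0:=0$. For $m\ge1$, as long as $f^{m-1}\ne f$, choose $x_m\in\Omega\setminus X_{m-1}$ with

$$G_{X_{m-1},f}(x_m)\ge\gamma^2\sup_{x\in\Omega\setminus X_{m-1}}G_{X_{m-1},f}(x), \tag{8}$$

and put $X_m:=X_{m-1}\cup\{x_m\}$ and $f^m:=\mathcal P_{X_m}f$. After termination we keep $f^m=f$.

Let $f$ be a target of mass at most $V$, and write $r_k:=f-f^k$ and $g_k:=G_{X_{k-1},f}(x_k)^{1/2}$. By [18, Lemma 4], $\|r_k\|^2=\|r_{k-1}\|^2-g_k^2$. In particular $\sum_k g_k^2\le\|f\|^2\le V^2$. From (8), (3) and (4) we get

$$|r_{k-1}|\le\gamma^{-1}g_kP_{X_{k-1}}\ \text{ on }\Omega,\qquad \|r_{k-1}\|^2=\int r_{k-1}\cdot d\mu\le\gamma^{-1}Vg_k . \tag{9}$$

### 2.1 Algorithm analysis

A smooth multiple of $r_k$ still vanishes on $X_k$. Therefore $\langle r_k,\phi^2r_k\rangle=\int\phi^2r_k\cdot d\mu$ for $\phi\in C_c^\infty$, and Lemma 3 gives, with $S=S_{z,\rho}$,

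$$|Sr_k|_{\rm loc}^2\le C\Big(\int_{B(z,7\rho)}|r_k|\,d|\mu|+|Sr_k|_*^2\Big). \tag{10}$$

The next result bounds the total gain collected in a ball by this local norm, no matter how many steps are taken elsewhere in between. It uses neither (3) nor (8).

**Proposition 1 (Local Bessel inequality)** *Let $0<\rho\le1$, and let $I$ be a nonempty finite set of indices with $x_k\in B(z,\rho)$ for all $k\in I$. Then*

$$\sum_{k\in I}g_k^2\le C\max_{k\in I}|S_{z,\rho}\,r_{k-1}|_{\rm loc}^2 . \tag{11}$$

*Proof.* Put $y_k:=(x_k-z)/\rho$ and $u_k:=Sr_{k-1}$ for all $k$. Let $N_1,N_2,\dots$ be the Newton basis [10] of the auxiliary kernel $\tilde K$, obtained by orthonormalizing $\tilde K(y_1,\cdot),\tilde K(y_2,\cdot),\dots$ with respect to $[\cdot,\cdot]$. Then $N_k$ vanishes at $y_1,\dots,y_{k-1}$ and is positive at $y_k$. Moreover,

$$[u,N_k]=u(y_k)/N_k(y_k)\qquad\text{whenever } u(y_1)=\dots=u(y_{k-1})=0 .$$

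The function $S^{-1}N_k$ vanishes on $X_{k-1}$ and has norm at most $1$, so $\rho^\nu N_k(y_k)\le P_{X_{k-1}}(x_k)$. For $k\in I$ we have $\chi(y_k)=1$, and hence

$$g_k\le|u_k(y_k)|/N_k(y_k)=|[\chi u_k,N_k]| .$$

Let $l:=\min I$ and $k\in I$. The function $v:=u_k-u_l=S(f^{l-1}-f^{k-1})$ satisfies $(v,\chi N_k)_\rho=0$, because $S^{-1}(\chi N_k)$ vanishes on $X_{k-1}$. Also $[N_k,\phi N_k]=\phi(y_k)=0$ if $\phi$ is supported outside $B_1$. Lemma 4 yields

$$g_k\le|[\chi u_l,N_k]|+C|u_k-u_l|_{\rm loc}\,|N_k|_* .$$

We square and sum over $k\in I$. Bessel's inequality gives $\sum_k|[\chi u_l,N_k]|^2\le C|u_l|_{\rm loc}^2$. It also gives $\sum_kN_k(y)^2\le\tilde K(y,y)\le C$, and thus $\sum_k|N_k|_*^2\le C$. □

The selection rule controls the residual only on $\Omega$, whereas (10) involves its values on all of $\mathbb R^d$. We therefore need an estimate across the boundary. Choose $\bar\rho\in(0,1]$ such that, for each $z\in\partial\Omega$, the set $\Omega$ agrees in $B(z,7\bar\rho)$ with a rotated closed Lipschitz epigraph, with a uniform Lipschitz constant. For $d=1$ the epigraph is a half-line.

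**Lemma 5 (Native space functions near the boundary)** *Let $z\in\partial\Omega$, $0<\rho\le\bar\rho$ and $\Omega':=(\Omega-z)/\rho$. There is a function $\omega\ge0$ on $B_1$ with*

$$\int_{\{y\in B_1:\ \operatorname{dist}(y,\Omega')\le t\}}\omega(y)^2\,dy\le Ct^{2\tau+\alpha},\qquad 0<t\le1, \tag{12}$$

*such that for all $r\in\mathcal H^q$, $y\in B_1$ and $\varepsilon>0$*

$$|Sr(y)|\le(\omega(y)+\varepsilon)\,|Sr|_{\rm loc}+C_\varepsilon\,|S(1_\Omega r)|_* . \tag{13}$$

*Proof.* Let $\Sigma$ be the rescaled epigraph, so that $\Sigma\cap B_7=\Omega'\cap B_7$. There is a vector $e$ with $|e|\le C$ and $\Sigma+t(e+B_1)\subset\Sigma$ for all $t>0$. Let $Z:=\{w\in H^\tau:w|_\Sigma=0\}$ and decompose, with respect to $[\cdot,\cdot]$,

$$\tilde K(y,\cdot)=w_y+p_y,\qquad w_y\in Z,\quad p_y\in Z^\perp .$$

Both parts are bounded in $H^\tau$. They reproduce point values in $Z$ and $Z^\perp$ respectively, and $w_y(y')=w_{y'}(y)$.

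The translation $T_hu:=u(\cdot+h)$ is unitary. If $\Sigma+h\subset\Sigma$, then $T_hZ\subset Z$ and hence $T_{-h}Z^\perp\subset Z^\perp$. Consequently

$$[w_y-T_hw_y,\,w_y-T_hw_y]=2[w_y,\,w_y-T_hw_y]=2\big(w_y(y)-w_y(y+h)\big),$$

and the same holds for $p_y$ with $-h$. By Hölder continuity, for all $y\in\mathbb R^d$,

$$\|w_y-T_hw_y\|_\tau^2+\|p_y-T_{-h}p_y\|_\tau^2\le C|h|^\alpha . \tag{14}$$

Now let $u:=Sr$ and $y\in B_1$. Then $u(y)=[\chi u,w_y]+[\chi u,p_y]$, and we treat the two terms in turn.

The function $\chi w_y$ vanishes on $\Omega'$, so $(u,\chi w_y)_\rho=0$. Also $[w_y,\phi w_y]=\phi(y)w_y(y)=0$ if $\phi$ is supported outside $B_1$. Lemma 4 gives $|[\chi u,w_y]|\le\omega(y)|u|_{\rm loc}$ with $\omega(y):=C|w_y|_*$.

To prove (12), let $\Sigma_t:=\{\operatorname{dist}(\cdot,\Sigma)\le t\}$ and $j:=\lceil\tau\rceil$. We have $\Sigma_t+ite\subset\Sigma$ for all integers $i\ge1$. Hence $w_{y'}=(I-T_{te})^{j+1}w_{y'}$ on $\Sigma_t$, for every $y'\in\mathbb R^d$. Plancherel's theorem and (14) give

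$$\int_{\Sigma_t}w_{y'}(y)^2\,dy\le Ct^{2\tau}\|(I-T_{te})w_{y'}\|_\tau^2\le Ct^{2\tau+\alpha}.$$

We integrate against $\langle y'\rangle^{-d-3\tau}dy'$ and use the symmetry of $w_y(y')$ to obtain (12).

For the second term let $0<s\le1$ and $h\in s(e+B_1)$. Then

$$[\chi u,p_y]=[\chi u,\,p_y-T_{-h}p_y]+[T_h(\chi u),p_y].$$

By (14), the first summand is at most $Cs^{\alpha/2}|u|_{\rm loc}$ in norm. We average the second over $h=s(e+h')$, with a fixed smooth probability density in $h'$ supported in $B_1$. On $\Sigma$, the average of $T_h(\chi u)$ equals that of $T_h(1_\Sigma\chi u)$. Since $p_y\in Z^\perp$, we may replace the former by the latter, whose $H^\tau$-norm is at most $Cs^{-\tau}\|1_\Sigma\chi u\|_0\le Cs^{-\tau}|S(1_\Omega r)|_*$. Choosing $s$ small in terms of $\varepsilon$ proves (13). □

### 2.2 Convergence analysis

We now count the steps whose gain has a given size. Fix $0<\delta\le V$ and define the finite sets

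$$J:=\{k:\delta\le g_k<2\delta\},\qquad J(z,\rho):=\{k\in J:\ B(z,\rho)\text{ contains at least $L$ points of }X_{k-1}\}.$$

With the convention $\max\emptyset=0$, we measure the residuals outside $\Omega$ by

$$Y(z,\rho):=\max_{k\in J(z,\rho)}|S_{z,\rho}(1_{\Omega^c}\,r_{k-1})|_*^2 .$$

Let $\rho\le1$ and $k\in J(z,\rho)$. By (9) and Lemma 1, $|r_{k-1}(x)|\le C\delta(\rho+|x-z|)^\sigma$ on $\Omega$. Together with (10) this gives

$$|S(1_\Omega r_{k-1})|_*^2\le C\delta^2\rho^{2\sigma-2\nu},\qquad |Sr_{k-1}|_{\rm loc}^2\le C\,\mathcal E(z,\rho), \tag{15}$$

where

$$\mathcal E(z,\rho):=\delta\rho^\sigma|\mu|(B(z,7\rho))+\delta^2\rho^{2\sigma-2\nu}+Y(z,\rho).$$

All but the first $L$ indices $k\in J$ with $x_k\in B(z,\rho)$ belong to $J(z,\rho)$. Since $\mathcal E(z,\rho)\ge\delta^2$, Proposition 1 yields

$$\#\{k\in J:x_k\in B(z,\rho)\}\le C\delta^{-2}\mathcal E(z,\rho). \tag{16}$$

It remains to bound $Y$ and to choose a covering of $\Omega$.

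**Lemma 6 (Exterior contributions)** *Let $0<\eta<\alpha$ and $\varphi(s):=\delta Vs^\eta+\delta^2s^{1-D}$. For every $0<\rho\le1$ and every $\rho/4$-separated set $\mathcal Z\subset\Omega$,*

$$\sum_{z\in\mathcal Z}Y(z,\rho)\le C\varphi(\rho).$$

*Proof.* For $s>0$ put

$$F_s(x):=\max_{k\in J(x,s)}|r_{k-1}(x)|,\qquad W(s):=s^{-2\tau}\int_{\Omega^c}F_s(x)^2\,dx .$$

By (9), $F_s^2\le C\delta V$. Also $F_s$ vanishes at distance greater than $s$ from $\Omega$. Thus

$$W(s)\le C\delta Vs^{-2\tau}(1+s)^d, \tag{17}$$

and $\Theta:=\sup_{s\ge s_0}W(s)/\varphi(s)$ is finite for each $s_0>0$.

If $|x-z|\le2^i\rho$ with $i\ge 0$, then $J(z,\rho)\subset J(x,2^{i+1}\rho)$. Each $x$ lies in at most $C2^{di}$ of the balls $B(z,2^i\rho)$, $z\in\mathcal Z$. Splitting the integral in $Y$ into dyadic shells, we obtain for $\rho\ge s_0$

$$\sum_{z\in\mathcal Z}Y(z,\rho)\le C\sum_{i\ge0}2^{-\tau i}\,W(2^{i+1}\rho)\le C\Theta\varphi(\rho). \tag{18}$$

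Here we used $\varphi(Rs)\le R^\eta\varphi(s)$ for $R\ge1$, and $\eta<\tau$. It therefore suffices to bound $\Theta$ independently of $s_0$.

Let $0<t\le1/4$. For $s\ge t\bar\rho$, (17) gives $W(s)\le C_t\varphi(s)$. For $s_0\le s<t\bar\rho$, put $\rho:=s/t$ and let $\mathcal Z$ be a maximal $\rho/4$-separated subset of $\partial\Omega$. It has at most $C\rho^{1-d}$ points.

If $x\notin\Omega$ and $J(x,s)\ne\emptyset$, then $x$ is within distance $s$ of $\partial\Omega$. Hence $B(x,s)\subset B(z,\rho)$ for some $z\in\mathcal Z$, and $J(x,s)\subset J(z,\rho)$. We apply (13) at $y=(x-z)/\rho$ with $\varepsilon^2=t^{2\tau+\alpha}$, and insert (15). Since $\omega$ does not depend on $k$, this gives

$$\rho^{-2\nu}F_s(x)^2\le C\big(\omega(y)^2+t^{2\tau+\alpha}\big)\mathcal E(z,\rho)+C_t\delta^2\rho^{2\sigma-2\nu}.$$

The point $y$ lies in the domain of integration of (12). Integrating and summing over $z$, we find

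$$W(s)\le Ct^\alpha\sum_{z\in\mathcal Z}\mathcal E(z,\rho)+C_t\delta^2\rho^{1-D}.$$

The balls $B(z,7\rho)$ have bounded overlap and $\rho^\sigma\le\rho^\eta$. So by (18) the sum is at most $C(1+\Theta)\varphi(\rho)$. As $\varphi(\rho)\le t^{-\eta}\varphi(s)$, we conclude that

$$\Theta\le Ct^{\alpha-\eta}\Theta+C_t ,$$

where $C$ does not depend on $t$. A sufficiently small fixed $t$ gives $\Theta\le C$. □

For the covering we set $\theta:=(\tau-\sigma)/(3\tau-2\sigma)\in(0,1)$ and assume

$$(D-1)(\sigma/\alpha-1)<\theta . \tag{19}$$

This is automatic if $\sigma\le1$. If $d=1$, then $D-1=2(\nu-\sigma)$, so it also holds whenever $\sigma$ is equal or sufficiently close to $\nu$.

**Lemma 7 (Number of steps with a given gain)** *If (19) holds, then $\#J\le C(V/\delta)^{D/(D+\sigma)}$.*

*Proof.* Choose $\eta\in(0,\alpha)$ with $(D-1)(\sigma/\eta-1)<\theta$. Put

$$\lambda:=V/\delta\ge1,\qquad \rho_j:=2^{-j}\lambda^{-1/(D+\sigma)},\qquad A:=\lambda^{1/(3\tau-2\sigma)}=\rho_0^{\,\theta-1}.$$

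Let $n\ge 0$ be the least integer with $\rho_n\le\rho_0^{\sigma/\eta}$. Then $n\le C\log(2/\rho_0)$ and $\rho_n\ge\frac12\rho_0^{\sigma/\eta}$. Define

$$\Omega_0:=\Omega,\qquad\Omega_{j+1}:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<A\rho_j\}.$$

For $j<n$ let $\mathcal Z_j$ be a maximal $\rho_j$-separated subset of $\Omega_j\setminus\Omega_{j+1}$. Let $\mathcal Z_n$ be a maximal $\rho_n$-separated subset of $\Omega_n$. The balls $B(z,\rho_j)$, $z\in\mathcal Z_j$, $0\le j\le n$, cover $\Omega$. Comparing volumes shows that $\#\mathcal Z_0\le C\rho_0^{-d}$ and $\#\mathcal Z_j\le CA\rho_j^{1-d}$ for $j\ge1$.

Let $j<n$ and $z\in\mathcal Z_j$, so that $B(z,A\rho_j)\subset\Omega$. On $\Omega^c$ we use $|r_{k-1}|\le\|r_{k-1}\|P_{X_{k-1}}$, together with (9) and Lemma 1. This gives

$$Y(z,\rho_j)\le C\delta V\rho_j^{2\sigma-2\nu}A^{2\sigma-3\tau}=C\delta^2\rho_j^{2\sigma-2\nu}.$$

On the last level we use Lemma 6 instead. On each level the balls $B(z,7\rho_j)$ have bounded overlap, so summing (16) yields

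$$\#J\le C\Big(\lambda\rho_0^\sigma+\rho_0^{-D}+(n+1)A\rho_n^{1-D}+\lambda\rho_n^\eta\Big).$$

Here $\lambda\rho_n^\eta\le\lambda\rho_0^\sigma=\rho_0^{-D}$. The third term is at most

$$C\log(2/\rho_0)\,\rho_0^{\,\theta-1-(D-1)\sigma/\eta}\le C\rho_0^{-D},$$

by the choice of $\eta$. Since $\rho_0^{-D}=\lambda^{D/(D+\sigma)}$, the claim follows. □

**Theorem 1 (Convergence rates of the VKOGA)** *Let $\Omega$ be the closure of a bounded Lipschitz domain, $K$ a kernel of Matérn type with smoothness $\nu$, and $\sigma$ admissible. Put*

$$\kappa:=\frac{\sigma}{2(d+2\nu-2\sigma)} .$$

*There is a constant $C=C(K,\Omega,\sigma,\gamma)$ such that, for every $q$, every target of mass at most $V$, every run of Algorithm 1 and all $m\ge0$,*

$$\|f-f^m\|_{\mathcal H^q}\le CV(m+1)^{-\frac12-\kappa},\qquad \min_{0\le k\le m}\|f-f^k\|_{L_\infty(\Omega)}\le CV(m+1)^{-1-2\kappa}. \tag{20}$$

*In particular, (20) holds with $V=qM$ for all $f\in\mathcal H^q_M$. One may take*

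- *$\kappa=\nu/(2d)$ if $\nu<1$, or if $d=1$ and $\nu\notin\mathbb N$;*
- *any $\kappa<\nu/(2d)$ if $\nu=1$, or if $d=1$ and $\nu\in\mathbb N$;*
- *$\kappa=1/(2d+4\nu-4)$ if $d\ge2$ and $\nu>1$.*

*Proof.* The number $\kappa$ increases with $\sigma$. After increasing $\sigma$ within the admissible range if necessary, we may therefore assume (19). We may also assume $f^m\ne f$. Let $p:=D/(D+\sigma)$, so that $1/p=1+2\kappa$. Choose $k\le m+1$ such that $\delta:=g_k$ is the smallest of $g_1,\dots,g_{m+1}$. All these numbers lie in $[\delta,V]$. Lemma 7, applied with $2^i\delta\le V$ in place of $\delta$, gives

$$m+1\le C\sum_{i\ge0}\big(2^{-i}V/\delta\big)^p\le C(V/\delta)^p .$$

Hence $g_k\le CV(m+1)^{-1-2\kappa}$. By (9),

$$\|r_{k-1}\|_{L_\infty(\Omega)}\le\gamma^{-1}g_k\qquad\text{and}\qquad\|r_m\|^2\le\|r_{k-1}\|^2\le\gamma^{-1}Vg_k,$$

which proves (20). The three cases correspond to $\sigma=\nu$, $\sigma\uparrow\nu$ and $\sigma=1$. □

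## 3 Analytical illustrations

### 3.1 Sharpness of the exponent

The following example serves to check that Theorem 1 loses nothing in its first case. It adds to the target a narrow oscillation that has a large norm but is too low to attract a node.

**Proposition 2 (Sharpness)** *Let $\nu<1$, or let $d=1$ and $\nu\notin\mathbb N$. For each $\gamma\in(0,1]$ there are a ball $\Omega$ and $c>0$ with the following property. For every $m\ge1$ there is an $f\in\mathcal H^1_1$ such that every run of Algorithm 1 satisfies $\|f-f^m\|\ge c\,m^{-1/2-\nu/(2d)}$.*

*Proof.* Take $\sigma=\nu$. Let $h:=c_0m^{-1/d}$, with $c_0\le 1$ so small that $\Xi:=h\mathbb Z^d\cap B_1$ has more than $m$ points. Put $f_0:=h^d\sum_{x\in\Xi}K(x,\cdot)$. For a set $X$ of at most $m$ points, let $r:=f_0-\mathcal P_Xf_0$ and $\Gamma:=\sup_{\mathbb R^d\setminus X}|r|/P_X$. The constants in the first two steps depend only on $K$.

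*Step 1: $\Gamma\ge ch^{d+\nu}$.* Let $z\in\Xi$ be farthest from $X$, and put $\rho:=\min(1,\operatorname{dist}(z,X))\ge h/2$. If $\rho$ is below a suitable constant, then $B(z,C\rho)$ contains $L$ points of $X$, since every point of $\Xi$ has one within distance $\rho$. Using Lemma 1 in this case and $P_X\le1$ otherwise, we get $P_X(x)\le C(\rho+|x-z|)^\nu$. Hence $|Sr|_*\le C\Gamma$.

Fix a smooth $\phi\ge0$ supported in $B_{1/2}$ with $\phi(0)=1$. Then $S^{-1}\phi$ vanishes on $X$, and $|\Lambda_\rho*\phi|\le C\langle y\rangle^{-d-2\tau}$ by (2) and (5). Therefore, by (6),

$$h^d\rho^\nu\le\langle f_0,S^{-1}\phi\rangle=(Sr,\phi)_\rho\le C|Sr|_*\le C\Gamma .$$

*Step 2: $|r(x)|\le CR^{-1}\Gamma P_X(x)$ for $|x|\ge4R$ and $R\ge2$.* We use Section 1.3 with $z=0$ and $\rho=1$. For $R\ge1$ put $\phi_R:=\chi(\cdot/R)$ and $v_R:=(1-\phi_R)r$. Since $(1-\phi_R)v_R$ vanishes on $X\cup\Xi$, it is orthogonal to $r$. Thus $\|v_R\|^2=-\mathcal C_{\phi_R}(r,v_R)$. Lemma 2, and Lemma 3 with $O=\{1<|y|<6\}$ and $E=0$, give $\|v_1\|\le C|r|_*\le C\Gamma$.

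For $R\ge2$ we split $r=v_1+\chi r$. By (7), $|\mathcal C_{\phi_R}(v_1,v_R)|\le CR^{-1}\Gamma\|v_R\|$. The other part is $\mathcal C_{\phi_R}(\chi r,v_R)=\langle\chi r,(1-\phi_R)v_R\rangle$. Here the two supports are at distance at least $R$, so by (5) it is bounded by $CR^{-2\tau}\Gamma\|v_R\|$. Hence $\|v_R\|\le CR^{-1}\Gamma$, and (4) gives the claim.

*Step 3: the target.* Fix $R$ so that $CR^{-1}\le\gamma/4$ in Step 2. Let $\Omega:=B_{4R+3}$ and $|z_0|=4R+2$. For a unit vector $e$, a fixed integer $l>\nu$ and small $\varepsilon>0$, put

$$b:=(2I-T_{\varepsilon e}-T_{-\varepsilon e})^lK(z_0,\cdot).$$

Since $|\hat b|=(2\pi)^{-d/2}(2\sin(\varepsilon e\cdot\xi/2))^{2l}/a$, we have $\|b\|_{L_\infty}\le C\varepsilon^{2\nu}$ and $\|b\|\ge c\varepsilon^\nu$. Let $\zeta$ be a smooth cutoff that is supported in $B(z_0,1)$ and equals $1$ on $B(z_0,1/2)$. Away from $z_0$, the function $K(z_0,\cdot)$ is smooth with rapidly decaying derivatives [15, Chapter VI, §4]. Hence $\|(1-\zeta)b\|\le C\varepsilon^{2l}$.

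Suppose $X\subset B_{4R}$. Then $\mathcal P_X(\zeta b)=0$ and $P_X\ge c$ on $B(z_0,1)$, so $|b-\mathcal P_Xb|\le C\varepsilon^{2\nu}P_X$ everywhere. By Step 1 this is at most $\frac\gamma4\Gamma P_X$ if $\varepsilon^{2\nu}=c_1h^{d+\nu}$ with a small constant $c_1$.

For $f:=f_0+b$, the function $G_{X,f}^{1/2}$ is then at most $\gamma\Gamma/2$ outside $B_{4R}$, while its supremum over $B_{4R}\setminus X$ is at least $3\Gamma/4$. By (8) and induction, $X_m\subset B_{4R}$. Thus $\zeta b$ is orthogonal to $f_0-f^m$, and

$$\|f-f^m\|\ge\|\zeta b\|-\|(1-\zeta)b\|\ge c\varepsilon^\nu\ge c\,m^{-1/2-\nu/(2d)} .$$

The coefficients of $f$ have bounded $\ell_1$-norm, so dividing by a constant finishes the proof. □

### 3.2 Comparison with earlier bounds

For the most common Matérn kernels, Theorem 1 replaces the exponent $1/2$ of (1) by the following values. Those in the first row and the first column are sharp.

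| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $\nu=1/2$ | $3/4$ | $5/8$ | $7/12$ |
| $\nu=3/2$ | $5/4$ | $2/3$ | $5/8$ |
| $\nu=5/2$ | $7/4$ | $3/5$ | $7/12$ |

In the uniform norm, combining (1) with the f/P-greedy estimate of [17, Theorem 8] gives the order $m^{-1}$ for the best of the first $m$ iterates. The second bound in (20) improves this to $m^{-1-2\kappa}$.

*Remark 1* The faster rate $m^{-1/2-\nu/d}$ is proved in [6] for scalar f-greedy, and for f/P-greedy with positive doubling measures. Theorem 1 does not improve these results, which concern a different rule or a smaller class of targets. By Proposition 2, that rate cannot hold in general for the VKOGA on $\mathcal H^q_M$.

## 4 Conclusion & Perspectives

We have shown that, for Matérn-type kernels on bounded Lipschitz domains, the VKOGA converges polynomially faster than $m^{-1/2}$ on the entire class considered in [18]. The number of components enters only through the mass of the target. The exponent is sharp for $\nu<1$, and for all $\nu\notin\mathbb N$ in one dimension.

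For $d\ge2$ and $\nu>1$ we do not know the optimal exponent. Our proof is limited by Lemma 1, since nodes near a hypersurface may force only linear vanishing of the power function. Further open cases are kernels of infinite smoothness and selection from a fixed finite training set, to which the present argument does not apply.
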